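# DECONVOLUTION IN TIME SERIES WITH SERIALLY DEPENDENT ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The density and the regression function of a polynomially mixing series are estimated when the measurement errors form a stationary series of known law. It is shown that the marginal error distribution does not determine the optimal pointwise rate. For signals with an exponential moment and a class of Markov errors, the exact rate is governed by the smoothness of the law of one error given its neighbors. Threshold autoregressions with normal innovations then permit algebraic rates, as do certain uncorrelated errors with exactly normal marginals. For jointly sub-Gaussian signals and arbitrary finitely dependent sub-Gaussian errors, a necessary and sufficient condition for an algebraic rate is obtained. Without a tail condition on the signal, finitely dependent errors with normal marginals give the usual logarithmic rate.

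*Abbreviated title.* Dependent Measurement Errors

*AMS subject classification.* Primary 62G20. Secondary 62G07, 62G08, 62M10.

*Key words and phrases.* Deconvolution; errors in variables; optimal rates of convergence; threshold autoregression; slowly decreasing functions.

## 1 Introduction

Let $(U_j,Y_j)$ be a stationary series, called the signal. Write $f$ for the density of $U_0$ and $m(u)=E(Y_0\mid U_0=u)$. We observe $(X_j,Y_j)$, $1\le j\le n$, where $X_j=U_j+\varepsilon_j$ and the error series has a known law and is independent of the signal. Truong and Fan (1990) take the errors to be iid, as a simplification, and recover the rates known for independent data. These rates are algebraic for ordinary smooth errors and logarithmic for super smooth ones. Is independence of the errors only a simplification? If it is not, what replaces this classification?

The rates for independent data are due to Carroll and Hall (1988), Fan (1991) and Fan and Truong (1993). Dependent observations are treated by Masry (1991), Fan and Masry (1992), Comte, Dedecker and Taupin (2008) and Kulik (2008). Some of this work allows dependent errors, but a marginal density is always estimated by dividing by the marginal characteristic function of the error. Gassiat, Le Corff and Lehéricy (2022) exploit dependence in the signal, rather than in the errors, to deal with an unknown error law. We know of no earlier lower bounds for general dependent error processes.

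The marginal characteristic function turns out to be the wrong object. Consider the identity

$$E(X_1e^{itX_0})=E(U_1e^{itU_0})\,Ee^{it\varepsilon_0}+Ee^{itU_0}\,E(\varepsilon_1e^{it\varepsilon_0}).$$

Suppose the errors follow a threshold autoregression with normal innovations. The first term then decays at least as fast as a normal characteristic function, while $E(\varepsilon_1e^{it\varepsilon_0})$ decays only like a power of $t$. Thus the next observation carries high frequency information about $f$.

We construct an estimator that uses this information. For signals with an exponential moment, it attains the exact minimax rate for a class of Markov errors (Theorems 1 and 2). Under joint sub-Gaussian tails, it attains an algebraic rate for finitely dependent errors whenever any estimator does (Theorem 3). Some restriction on the tails of the signal is necessary for such gains (Theorem 4).

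Two ideas are borrowed from the theory of convolution equations. Division by an entire function through averages over circles is the device of Malgrange and Ehrenpreis; see Hörmander (1983, Section 7.3). The criterion in Theorem 3 is modeled on the slowly decreasing functions of Ehrenpreis (1960). In statistics, Belomestny and Goldenshluger (2021) use complex arguments to avoid zeros of the marginal characteristic function, and Delaigle and Meister (2008) exploit known differences among the error laws of individual observations.

## 2 Lagged Deconvoluting Kernel Estimators

### 2.1 Density Function Estimation

Assume throughout that $Ee^{c|\varepsilon_0|}<\infty$ for every $c$. Given an integer $p$, put $\mathbf X_j=(X_{j-p},\dots,X_{j+p})$, and define $\mathbf U_j$ and $\boldsymbol\varepsilon_j$ likewise. Set

$$\phi_p(t,z)=E\exp(it\varepsilon_0+iz\cdot\boldsymbol\varepsilon_0),\qquad t\in\mathbb R,\ z\in\mathbb C^{2p+1}.$$

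For each $t$, this function is entire in $z$. It is not identically zero, since it equals one when $z_0=-t$ and the other coordinates vanish. For $r>0$, let

$$\Lambda(t)=\max_{s\in\mathbb R^{2p+1},\,\|s\|\le r}\ \min_{|\zeta|=1}|\phi_p(t,\zeta s)|.$$

Then $\Lambda$ is continuous and positive. Let $s_t$ be a measurable maximizer, and define

$$w(t,\mathbf x)=\frac1{2\pi}\int_0^{2\pi}\frac{\exp(ie^{i\vartheta}s_t\cdot\mathbf x)}{\phi_p(t,e^{i\vartheta}s_t)}\,d\vartheta. \tag{2.1}$$

Let $K$ be a kernel whose Fourier transform $\phi_K$ is smooth, real, even, supported in $[-1,1]$ and equal to one near zero. With bandwidth $h\le1$, the estimator of $f(u)$ is

$$\hat f_n(u)=\frac1{n-2p}\sum_{j=p+1}^{n-p}Z_j,\qquad Z_j=\operatorname{Re}\frac1{2\pi}\int e^{it(X_j-u)}\phi_K(th)\,w(t,\mathbf X_j)\,dt. \tag{2.2}$$

Taking $s_t=0$ in (2.1) gives the classical deconvoluting kernel. In general, the mean value property of analytic functions gives

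$$E\{e^{itX_j}w(t,\mathbf X_j)\mid\text{signal}\}=\frac{e^{itU_j}}{2\pi}\int_0^{2\pi}\exp(ie^{i\vartheta}s_t\cdot\mathbf U_j)\,d\vartheta=e^{itU_j}.$$

The neighboring signal values drop out, whatever their dependence on $U_j$. Hence

$$E(Z_j\mid\text{signal})=h^{-1}K((u-U_j)/h). \tag{2.3}$$

### 2.2 Regression Function Estimation

With $1/A$ the lower bound on $f(u)$ in Condition 1 below, set

$$\hat m_n(u)=\frac{\hat S_n(u)}{\max\{\hat f_n(u),1/A\}},\qquad \hat S_n(u)=\frac1{n-2p}\sum_{j=p+1}^{n-p}Y_jZ_j. \tag{2.4}$$

## 3 Performance of the estimators

We estimate at a fixed point, taken to be $u=0$. Fix an integer $k\ge1$ and numbers $\theta>2$ and $a>\theta/(\theta-2)$. The constant $A$ is fixed and sufficiently large, depending on $k,\theta,a$ and the order or range of dependence of the errors.

**Condition 1.**

a. *The functions $f$ and $m$ and their first $k$ derivatives are bounded by $A$ on $[-1,1]$, and $f(0)\ge1/A$.*

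b. *$E|Y_0|^\theta\le A$.*

c. *The strong mixing coefficients of the signal satisfy $\alpha(j)\le Aj^{-a}$.*

Two tail conditions will be considered.

**Condition 2.**

a. *$Ee^{|U_0|}\le A$.*

b. *$E\exp\big(A^{-1}\sum_{j=1}^NU_j^2\big)\le A^N$ for all $N\ge1$.*

Condition 2(b) holds, for large $A$, for bounded series and for Gaussian series with bounded spectral density.

Let $\mathcal P_0$ be the class of signals satisfying Condition 1. Let $\mathcal P_1$ and $\mathcal P_2$ be the subclasses satisfying Conditions 2(a) and 2(b), respectively. Denote by $R_n(\mathcal P)$ the minimax root mean squared error over $\mathcal P$, the law of the errors being fixed. **Each result holds both for $f(0)$ and for $m(0)$.** Constants $c,C>0$ may depend on $k,\theta,a,A,K$ and the error law, and $n$ is large. We write $\langle t\rangle=1+|t|$.

### 3.1 Rates of Convergence for Markov Errors

Suppose the errors form a Markov chain of order $p$ whose finite dimensional laws have densities. The conditional density $q$ of $\varepsilon_0$ given all other errors then depends only on the $2p$ nearest ones. Put $\hat q(z)=\int e^{izx}q(x)\,dx$.

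**Condition 3.** *The errors form such a chain, and the following hold.*

a. *Their strong mixing coefficients satisfy $\sum_j\alpha_\varepsilon(j)^{1/2}<\infty$, and $Q=\sup_xe^{|x|}q(x)$ has a finite fourth moment.*

b. *For some $\beta>1/2$ and all real $t$,*

$$\max_{s\in\mathbb R^{2p+1},\,\|s\|\le1}|\phi_p(t,s)|\ge c\langle t\rangle^{-\beta}, \tag{3.1}$$

$$\sup_{|v|\le4}\big(E|\hat q(t+iv)|^4\big)^{1/4}\le C\langle t\rangle^{-\beta}. \tag{3.2}$$

For iid errors, part (b) is a version of ordinary smoothness of order $\beta$. For dependent errors it places no lower bound on the marginal characteristic function.

**Theorem 1.** *Under Condition 3,*

$$R_n(\mathcal P_1)\asymp n^{-k/(2k+2\beta+1)}.$$

*The rate is attained by (2.2) and (2.4) with $r=(\theta-2)/\{4\theta(2p+1)\}$ and $h=n^{-1/(2k+2\beta+1)}$.*

The next result shows that Theorem 1 covers errors with super smooth marginals.

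**Theorem 2.** *Condition 3 holds with $p=1$ in each of the following cases.*

(i) *The errors satisfy $\varepsilon_{j+1}=g(\varepsilon_j)+\eta_{j+1}$, with iid $N(0,\sigma^2)$ innovations, $\sigma>0$, and $|g(x)|\le\lambda|x|+C$ for some $\lambda<1$. Here $\beta\ge1$ is an integer. Away from finitely many break points, $g$ has bounded continuous derivatives of orders $1,\dots,\beta+1$. The derivatives of order less than $\beta-1$ are continuous everywhere, and $g^{(\beta-1)}$ has a nonzero jump at some break point.*

(ii) *The number $\beta\ge1$ is arbitrary, and the errors form a suitable 1-dependent, uncorrelated Markov chain with $N(0,1)$ marginals. Its transition density can be taken within a factor arbitrarily close to one of the $N(0,1)$ density.*

**Remark.** In case (i), $|Ee^{it\varepsilon_0}|\le e^{-\sigma^2t^2/2}$. Nevertheless, for the threshold autoregressions of Tong (1990) with one lag, normal innovations and slopes in $(-1,1)$, the optimal rate over $\mathcal P_1$ is

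$$\begin{cases}n^{-k/(2k+3)}&\text{if $g$ has a jump,}\\ n^{-k/(2k+5)}&\text{if $g$ is continuous and has a kink.}\end{cases}$$

### 3.2 Rates of Convergence for Finitely Dependent Errors

Call the errors $d$-dependent, $d\ge1$, if $\{\varepsilon_j:j\le0\}$ and $\{\varepsilon_j:j>d\}$ are independent. No Markov property, density or regularity of decay is now assumed. For integers $p\ge1$, define

$$\omega_p(t)=\max_{s\in\mathbb R^{2p+1},\,\|s\|^2\le p}|\phi_p(t,s)|,\qquad \tau(p)=\min\big\{e^p,\ \inf\{t\ge0:\omega_p(t)\le e^{-p}\}\big\}.$$

Both are nondecreasing in $p$. Also $\tau(p)\ge\sqrt p$, because $\omega_p(t)=1$ for $|t|\le\sqrt p$.

**Theorem 3.** *Suppose the errors are $d$-dependent and $E\exp(c\varepsilon_0^2)<\infty$ for some $c>0$. There are constants $c_1,C_1>0$ such that*

$$c\min\big\{\tau(\lceil C_1\log n\rceil)^{-k},\ (\log n)^{-1-a/2}\big\}\le R_n(\mathcal P_2)\le C\,\tau(\lfloor c_1\log n\rfloor)^{-k}.$$

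*The upper bound is attained by (2.2) and (2.4) with $p=\lfloor c_1\log n\rfloor$, $r=\sqrt p$ and $h=1/\tau(p)$. If $k\ge a+2$, the second term in the minimum may be omitted.*

*For every $k$, the risk $R_n(\mathcal P_2)$ is bounded by a negative power of $n$ if and only if, for some $b>0$,*

$$\omega_{\lceil b\log(2+|t|)\rceil}(t)\ge(2+|t|)^{-b}\qquad\text{for all }t. \tag{3.3}$$

The tail conditions cannot be discarded.

**Theorem 4.** *If the errors are $d$-dependent with $N(0,1)$ marginals, then $R_n(\mathcal P_0)\asymp(\log n)^{-k/2}$.*

**Remarks.**

- For $k\ge a+2$, Theorem 3 determines the risk for every such error process, up to replacing $n$ by a power of $n$. It does not identify the exponent of an algebraic rate.
- For nondegenerate, jointly normal, $d$-dependent errors, including iid ones, $\tau(p)\asymp\sqrt p$. This follows from $\operatorname{Var}(s\cdot\boldsymbol\varepsilon_0)\le(2d+1)\|s\|^2\operatorname{Var}(\varepsilon_0)$. Their rate therefore remains logarithmic over $\mathcal P_2$, so light signal tails alone do not produce the gain.
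- The usual reduction of lower bounds to iid signals is not used. Our alternatives are finitely dependent, and the bounds are not claimed for the smaller class of iid signals.

## 4 Proofs

We use the inequality $|\operatorname{Cov}(V,W)|\le8\alpha^{1-2/\nu}\|V\|_\nu\|W\|_\nu$ for $\nu>2$, where $\alpha$ is the mixing coefficient between $V$ and $W$ (Hall and Heyde, 1980, Corollary A.2). We also use the two-point bound (Tsybakov, 2009, Theorem 2.2). If two laws have bounded Kullback divergence, or total variation distance at most $1/2$, then the minimax risk is at least a constant times the separation of their parameters.

The first lemma is a form of the classical minimum modulus theorem (Levin, 1964, Chapter I).

**Lemma 4.1.** *Let $G$ be entire, with $|G|\le M$ on $|\zeta|\le4$ and $|G(\zeta_0)|\ge\mu>0$ for some $|\zeta_0|\le1$. Then $|G|\ge M(\mu/M)^{30}$ on some circle $|\zeta|=\varrho$ with $0\le\varrho\le1$.*

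**Proof.** Take $M=1$. Let $z_1,\dots,z_N$ be the zeros of $G$ in $|\zeta|\le2$. Write $G=G_1\prod b_l$, where $b_l(\zeta)=4(\zeta-z_l)/(16-\bar z_l\zeta)$. By the maximum principle, $|G_1|\le1$ on $|\zeta|\le4$. On the unit disc,

$$\tfrac29\big||\zeta|-|z_l|\big|\le|b_l(\zeta)|\le\tfrac67.$$

Hence $\mu\le(6/7)^N$ and $|G_1(\zeta_0)|\ge\mu$. Harnack's inequality for $-\log|G_1|$ on $|\zeta|<2$ gives $|G_1|\ge\mu^9$ on the unit disc.

For every real $x$, we have $\int_0^1\log|\varrho-x|\,d\varrho\ge-\log(2e)$. So for some $\varrho$, the product $\prod|b_l|$ is at least $(9e)^{-N}\ge\mu^{21}$ on $|\zeta|=\varrho$. ∎

Set $\mathcal V=E\operatorname{Var}(\hat f_n\mid\text{signal})+E\operatorname{Var}(\hat S_n\mid\text{signal})$.

**Lemma 4.2.** *Under Condition 1, with $n\ge4p$, the mean squared errors of $\hat f_n(0)$ and $\hat m_n(0)$ are at most $C(h^{2k}+n^{-1}h^{-2}+\mathcal V)$.*

**Proof.** By (2.3), the conditional mean of $\hat S_n$ is the average of $Y_jh^{-1}K(-U_j/h)$. Its variance is at most $Cn^{-1}h^{-2}$, since $\sum\alpha(j)^{1-2/\theta}<\infty$.

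To bound the bias, use a smooth cutoff to split $mf$ into a $C^k$ part supported in $[-1,1]$ and a remainder supported in $|v|\ge1/2$. All moments of $K$ of positive order vanish, so the first part has bias $O(h^k)$. The remainder has $L^1$ norm at most $E|Y_0|$, and $h^{-1}|K(v/h)|\le Ch^k$ on its support.

Replacing $Y_j$ by one gives the same bounds for $\hat f_n$. Finally, $|\hat m_n-m|\le A|\hat S_n-mf|+A^2|\hat f_n-f|$ at zero. ∎

**Lemma 4.3.** *In the setting of Theorem 1, $\mathcal V\le Cn^{-1}h^{-2\beta-1}$. In the setting of Theorem 3, with $r=\sqrt p$, $h=1/\tau(p)$ and $n\ge4p$, we have $\mathcal V\le Cn^{-1}e^{Cp}$.*

**Proof.** Consider Markov errors first. Let $s$ attain the maximum in (3.1), and put $G(\zeta)=\phi_p(t,\zeta s)$. Conditioning on the errors other than $\varepsilon_0$ gives

$$G(\zeta)=E\Big\{\exp\Big(i\zeta\sum_{l\ne0}s_l\varepsilon_l\Big)\hat q(t+\zeta s_0)\Big\}.$$

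By (3.2), $|G|\le C\langle t\rangle^{-\beta}$ on $|\zeta|\le4$. Also $|G(1)|\ge c\langle t\rangle^{-\beta}$. The three circles theorem, with radii $r,1,4$, yields $\max_{|\zeta|\le r}|G|\ge c\langle t\rangle^{-\beta}$. Applying Lemma 4.1 to $G(r\zeta)$, we obtain

$$\Lambda(t)\ge c\langle t\rangle^{-\beta}.$$

Expand (2.1) over multi-indices $l$ as $w(t,\mathbf x)=\sum_lc_l(t)\mathbf x^l/l!$. The coefficients satisfy $|c_l(t)|\le r^{|l|}/\Lambda(t)$. Set

$$K_l(x)=\frac1{2\pi}\int e^{itx}\phi_K(th)c_l(t)\,dt,\qquad H=\sum_l(2r)^{-|l|}|K_l|.$$

Plancherel's identity gives $\|K_l\|_2\le Cr^{|l|}h^{-\beta-1/2}$. Therefore

$$\|H\|_2\le Ch^{-\beta-1/2},\qquad |Z_j|\le H(X_j)\exp(2r\|\mathbf X_j\|_1).$$

Condition on the signal, and put $D_j=\|H\|_2\exp(2r\|\mathbf U_j\|_1)$. Let $Q_j$ be the shift of $Q$ to time $j$. Since $4r\le1$,

$$E(Z_j^2\mid\varepsilon_l,\ l\ne j)\le D_j^2\,Q_j\exp\Big(\sum_{0<|l|\le p}|\varepsilon_{j+l}|\Big).$$

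The factor multiplying $D_j^2$ has a finite second moment. Thus $\|Z_j\|_2\le CD_j$, and $\bar Z_j=E(Z_j\mid\varepsilon_l,\ l\ne j)$ satisfies $\|\bar Z_j\|_4\le CD_j$.

If $j-i>2p$, then $Z_j$ does not involve $\varepsilon_i$, and $\bar Z_i$ does not involve $\varepsilon_j$. Hence

$$|\operatorname{Cov}(Z_i,Z_j)|=|\operatorname{Cov}(\bar Z_i,\bar Z_j)|\le C\alpha_\varepsilon(j-i-2p)^{1/2}D_iD_j.$$

For smaller lags use the Cauchy–Schwarz inequality. Summing and then averaging over the signal,

$$\mathcal V\le Cn^{-1}\|H\|_2^2\,E\{(1+Y_0^2)\exp(4r\|\mathbf U_0\|_1)\}.$$

The last expectation is bounded by Hölder's inequality, Conditions 1(b) and 2(a), and the choice of $r$.

Now consider $d$-dependent errors. Hölder's inequality over residue classes modulo $d+1$ shows that they satisfy Condition 2(b) with some constant. Since $xy\le Ax^2/4+y^2/A$, for each fixed $v>0$ we obtain

$$E\exp(v\sqrt p\,\|\mathbf U_0\|)+E\exp(v\sqrt p\,\|\boldsymbol\varepsilon_0\|)\le e^{C_vp}. \tag{4.1}$$

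For $|t|\le\tau(p)$, choose $s$ with $\|s\|^2\le p$ and $|\phi_p(t,s)|\ge e^{-p}$. By (4.1), $|\phi_p(t,\zeta s)|\le e^{Cp}$ on $|\zeta|\le4$. Lemma 4.1 now gives $\Lambda(t)\ge e^{-Cp}$.

As $h\ge e^{-p}$, it follows that $|Z_j|\le e^{Cp}\exp(\sqrt p\,\|\mathbf X_j\|)$. By (4.1) and Hölder's inequality, $E\{(1+Y_j^2)Z_j^2\}\le e^{Cp}$. Given the signal, the $Z_j$ are $(2p+d)$-dependent, and the result follows. ∎

For the lower bounds we perturb the signal only at isolated times, obtained by Matérn's thinning. Let $\xi_j$ be iid Bernoulli$(\delta)$ variables, independent of the errors, and call $j$ *marked* if

$$I_j=\xi_j\prod_{0<|l|\le L}(1-\xi_{j+l})=1. \tag{4.2}$$

Marks are more than $L$ apart and have frequency $\pi_I=\delta(1-\delta)^{2L}$. In each construction below, the pairs $(U_j,Y_j)$ are independent given the marks, and $Y_j\in\{-1,1\}$.

**Lemma 4.4.** *Under Condition 3, $R_n(\mathcal P_1)\ge cn^{-k/(2k+2\beta+1)}$.*

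**Proof.** Let $f_0(v)$ be the density proportional to $\exp(-2\sqrt{1+v^2})$. Choose a smooth $\psi$ supported in $[-1,1]$, with $\psi(0)=1$ and vanishing moments of orders $0,\dots,\lceil\beta\rceil-1$. Put $h=n^{-1/(2k+2\beta+1)}$ and $\psi_h(v)=h^k\psi(v/h)$.

Use (4.2) with $\delta=1/2$ and $L=p$. Under the null hypothesis, every pair has density $f_0(v)/2$. Under the alternative, marked pairs instead have density

$$\tfrac12f_0(v)+1\{y=1\}\psi_h(v).$$

The alternative is $2p$-dependent, with $f=f_0+\pi_I\psi_h$ and $mf=\pi_I\psi_h$. Both hypotheses belong to $\mathcal P_1$, and both targets differ by at least $ch^k$.

Reveal the marks and all errors except those at marked times in $[1,n]$. This can only increase the divergence. By the Markov property, the remaining errors are conditionally independent, with the corresponding shifts of $q$ as densities. The Kullback divergence is therefore at most

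$$2n\,E\int\frac{(\psi_h*q)^2}{f_0*q}.$$

We have $f_0(x-v)\ge f_0(x)e^{-2|v|}$. Jensen's inequality gives $f_0*q\ge f_0/W$, where $W=\int e^{2|v|}q(v)\,dv$ has a finite second moment. Also $1/f_0(x)\le C(e^{2x}+e^{-2x})$. By Plancherel's identity and (3.2), the divergence is at most

$$Cn\sum_\pm\int|\hat\psi_h(t\pm i)|^2E\{W|\hat q(t\pm i)|^2\}\,dt\le Cnh^{2k+2}\sum_\pm\int|\hat\psi(h(t\pm i))|^2\langle t\rangle^{-2\beta}\,dt.$$

On $|\operatorname{Im}z|\le1$, we have $|\hat\psi(z)|\le C\min(|z|^{\lceil\beta\rceil},|z|^{-1})$. The last integrals are thus $O(h^{2\beta-1})$, and the divergence is bounded. ∎

Let $\gamma$ denote the standard normal density. For $T\ge1$ and $\mu=\pi/(2T)$, consider the two densities

$$\tfrac12\gamma(v-\mu),\qquad \tfrac12\gamma(v-\mu)\big[1+1\{y=1\}\sin T(v-\mu)\big]. \tag{4.3}$$

Finite dependence need not survive conditioning on noisy observations. The next lemma controls the information that can pass along a chain of such observations.

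**Lemma 4.5.** *For errors as in Theorem 3, there are constants $\lambda<1$ and $C$ with the following property. Suppose $J\ge1$, $L=Jd\le p$ and $\omega_p(T)\le e^{-p}$. Let the pairs $(U_j,Y_j)$ be independent, having the first density in (4.3) for $0<|j|\le L$ and arbitrary laws for $|j|>L$.*

*Changing the law of $(U_0,Y_0)$ from the first density in (4.3) to the second changes the law of any finite set of observations by at most $3\lambda^J+C^Je^{-p/8}$ in total variation norm.*

**Proof.** Suppose first that exactly the times $|j|\le L$ are observed, and put $N=2L+1$. The change has norm at most $\|F\|_1$, where

$$F(\mathbf x)=E\Big\{e^{iT\varepsilon_0}\prod_{|j|\le L}\gamma(x_j-\varepsilon_j)\Big\}.$$

The Fourier transform of $F$ is $\phi_L(T,s)e^{-\|s\|^2/2}$. Split the inversion integral at $\|s\|^2=p$. Since $P(\chi_N^2>p)\le2^{N/2}e^{-p/4}$, we get $\|F\|_\infty\le2e^{-p/4}$.

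Moreover, $|F|$ is dominated by the density $F_0$ of the error vector plus a standard normal vector. By Cauchy–Schwarz and the exponential moments,

$$\int F_0^{1/2}\le\Big(2^N\int e^{\|\mathbf x\|_1}F_0\Big)^{1/2}\le C^N.$$

Thus

$$\|F\|_1\le\|F\|_\infty^{1/2}\int F_0^{1/2}\le C^Je^{-p/8}. \tag{4.4}$$

In general, enlarge the observed set to contain $|j|\le L$. Given the errors, the change is a tensor product. Its factor at time zero has norm at most one, and its other factors are probability measures.

Divide $\{1,\dots,L\}$ into $J$ consecutive blocks of length $d$, numbered outward from zero. Let $\Pi_b$ be the conditional law of the observations in block $b$. Let $\Pi_b^0$ be that law when the errors in the block are zero, and put $\Delta_b=\Pi_b-\kappa\Pi_b^0$.

Both laws have positive densities. Hence, as $\kappa\downarrow0$,

$$\frac{\|\Delta_b\|-1}{\kappa}=1-2\int\min(\Pi_b/\kappa,\Pi_b^0)\longrightarrow-1,$$

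and the left side is bounded by one in modulus. By dominated convergence, we may fix $\kappa\in(0,1)$ so that $\lambda^2=E\|\Delta_b\|^2<1$. This choice does not depend on $\mu$.

Write $\bigotimes_b\Pi_b=\mathsf R=\mathsf R'+\mathsf R''$, where

$$\mathsf R'=\sum_{b=1}^J\Delta_1\otimes\cdots\otimes\Delta_{b-1}\otimes\kappa\Pi_b^0\otimes\Pi_{b+1}\otimes\cdots\otimes\Pi_J,\qquad \mathsf R''=\bigotimes_b\Delta_b.$$

Decompose the factor for $\{-L,\dots,-1\}$ in the same way, as $\mathsf L=\mathsf L'+\mathsf L''$. Then

$$\mathsf L\otimes\mathsf R=\mathsf L'\otimes\mathsf R'+\mathsf L''\otimes\mathsf R+\mathsf L\otimes\mathsf R''-\mathsf L''\otimes\mathsf R''.$$

The errors in alternate blocks are independent. Applying Cauchy–Schwarz to the odd and even blocks shows that the last three terms contribute at most $3\lambda^J$.

Each of the $J^2$ terms of $\mathsf L'\otimes\mathsf R'$ has, on both sides of zero, a block whose errors do not enter. By $d$-dependence, its expectation factors into the part between these blocks and outer parts of norm at most one.

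Expand the factors $\Delta_b$ in the middle part. This gives at most $4^J$ terms. Each is a marginal of the change considered in (4.4), tensored with a measure of norm at most one. The total contribution is at most $J^24^J\|F\|_1$, which proves the lemma. ∎

**Proof of Theorem 1.** Since $\beta>1/2$, we have $h^{-2}\le h^{-2\beta-1}$. Combine Lemmas 4.2, 4.3 and 4.4. ∎

**Proof of Theorem 2.** The left side of (3.1) is continuous and positive, so (3.1) needs checking only for large $|t|$. Given the exponential moments, the same is true of (3.2).

(i) Compact sets are small for the chain, and $1+|x|$ is a geometric drift function. The chain is therefore geometrically mixing (Meyn and Tweedie, 1993, Chapters 15 and 16). The bound $|\varepsilon_0|\le\sum_{j\ge0}\lambda^j(|\eta_{-j}|+C)$ gives all exponential moments. The stationary density $f_\varepsilon$ is a mixture of translates of a normal density. It is smooth and positive, with integrable derivatives.

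Here

$$q(x)\propto\gamma\big((x-g(\varepsilon_{-1}))/\sigma\big)\,\gamma\big((\varepsilon_1-g(x))/\sigma\big).$$

Put $W=1+|\varepsilon_{-1}|+|\varepsilon_1|$. Between break points, $|q^{(l)}(x)|\le C(W+|x|)^lq(x)$ for $l\le\beta$. In particular, each $x$ is an endpoint of an interval of length $c/(W+|x|)$ on which $q\ge q(x)/2$. It follows that

$$\max_{l\le\beta}\ \sup_xe^{5|x|}|q^{(l)}(x)|\le C\,E\big\{e^{5|\varepsilon_0|}(W+|\varepsilon_0|)^{\beta+1}\mid\varepsilon_{-1},\varepsilon_1\big\},$$

including one-sided values at the break points. The right side has moments of all orders, which gives Condition 3(a). The derivatives of $q$ of order less than $\beta-1$ are continuous. Integrating by parts $\beta$ times gives (3.2).

For (3.1), take $s=(0,s_0,s_1)$ and denote the break points by $x_l$. Integrating by parts $\beta+1$ times gives, uniformly in $\|s\|\le1$,

$$\begin{aligned}e^{\sigma^2s_1^2/2}\phi_1(t,s)&=\int e^{i(t+s_0)x+is_1g(x)}f_\varepsilon(x)\,dx\\&=(i/t)^\beta\sum_le^{i(t+s_0)x_l}f_\varepsilon(x_l)J_l(s_1)+O(|t|^{-\beta-1}),\end{aligned}$$

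where $J_l(s_1)$ is the jump of $(e^{is_1g})^{(\beta-1)}$ at $x_l$.

Fix $s_1\in(0,1/2]$ for which some $J_l(s_1)$ is nonzero. The functions $s_0\mapsto e^{is_0x_l}$ are linearly independent on $[-1/2,1/2]$. The maximum modulus of the sum over that interval is therefore bounded below, uniformly in $t$. This proves (3.1).

(ii) Choose a compactly supported function $\rho$ that is smooth away from zero and equals $x^{\beta-1}1\{x>0\}$ near zero. By adding a smooth function supported in $[1,2]$, arrange that $\rho\gamma$ is orthogonal to $1$, $x$ and $\sin x$. For small $\kappa>0$, take the transition density from $x$ to $y$ to be

$$\gamma(y)\{1+\kappa\rho(x)\sin y\}.$$

Direct integration shows that $\gamma$ is invariant, that the two-step transition density is $\gamma(y)$, and that $E\varepsilon_0\varepsilon_1=0$. Also

$$q(x)=\gamma(x)\{1+\kappa\rho(\varepsilon_{-1})\sin x\}\{1+\kappa\rho(x)\sin\varepsilon_1\},$$

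so Condition 3(a) holds.

Uniformly over bounded families of smooth functions $F$,

$$\int e^{itx}\rho(x)F(x)\,dx=\Gamma(\beta)F(0)(-it)^{-\beta}+O(|t|^{-\beta-1});$$

see Erdélyi (1956, Section 2.8). This gives (3.2). It also gives (3.1), because

$$\phi_1(t,(0,0,1))=e^{-(t^2+1)/2}+\tfrac12i\kappa(1-e^{-2})\int e^{itx}\rho(x)\gamma(x)\,dx.\qquad∎$$

**Proof of Theorem 3.** By Lemmas 4.2 and 4.3, the mean squared error is at most $C(h^{2k}+n^{-1}e^{Cp})$. For small $c_1$, we have $n^{-1}e^{Cp}\le e^{-2kp}\le h^{2k}$. This is the upper bound.

For the lower bound, take $J=\lceil2\log n/\log(1/\lambda)\rceil$, $L=Jd$ and $p=\lceil C_1\log n\rceil$. Choose $C_1\ge1$ so large that $p\ge L$ and the bound in Lemma 4.5 is at most $4n^{-2}$. Set

$$T=\tau(p),\qquad\delta=\tfrac14\min\{T^{-k},(2L)^{-1-a/2}\},$$

and use the marks (4.2). Then $\delta/2\le\pi_I\le\delta$.

Under the null hypothesis, all pairs have the first density in (4.3). Under the alternative, marked pairs have the second, so that

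$$f(v)=\gamma(v-\mu)\{1+\tfrac12\pi_I\sin T(v-\mu)\},\qquad m(v)f(v)=\tfrac12\pi_I\gamma(v-\mu)\sin T(v-\mu).$$

Both targets differ by at least $c\delta$. Conditions 1(a) and 1(b) hold because $\delta T^k\le1$ and $|Y_j|=1$. Condition 2(b) holds because the conditional densities of the $U_j$ are bounded by $2\gamma(v-\mu)$.

It remains to check mixing. We have $\alpha(j)=0$ for $j>2L$. If the thinning is done separately on $j\le0$ and on $j\ge1$, the past and future become independent. This changes the marks with probability at most $L^2\delta^2$. Hence $\alpha(j)\le3L^2\delta^2\le(2L)^{-a}$ for all $j\ge1$, and Condition 1(c) holds.

If $T=e^p$, the sample contains a mark with probability at most $n\delta\le1/4$. Otherwise $\omega_p(T)\le e^{-p}$. In that case, condition on the marks and switch them from the null to the alternative one at a time. Lemma 4.5 bounds the total change by $4/n$. In either case the two-point bound gives $R_n(\mathcal P_2)\ge c\delta$.

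Since $\tau(p)\ge\sqrt p$, the logarithmic term in the minimum is redundant when $k\ge a+2$.

The two bounds and the monotonicity of $\tau$ show that an algebraic rate is possible exactly when $\tau(p)\ge e^{cp}$ for some $c>0$ and all large $p$. This growth implies $\omega_p(t)\ge e^{-p}$ for some integer $p\le C\log(2+|t|)$, which gives (3.3). Conversely, (3.3) gives $\omega_p(t)>e^{-p}$ whenever $p>b\log(2+|t|)$. Hence $\tau(p)\ge\min(e^p,e^{p/b}-2)$. ∎

**Proof of Theorem 4.** For the upper bound, take $p=0$, $s_t=0$ and $h=(2/\log n)^{1/2}$. Then $|Z_j|\le Ch^{-1}n^{1/4}$, so $\mathcal V\le Ch^{-2}n^{-1/2}$. Lemma 4.2 gives the stated rate.

For the lower bound, take $T=(8\log n)^{1/2}$ and use (4.2) with $\delta=1/2$ and $L=d$. Under both hypotheses, an unmarked time within distance $d$ of a mark receives $U_j\sim N(0,n^4)$ and an independent random sign $Y_j$. All other times receive the first density in (4.3), except that under the alternative, marked times receive the second density with its sine term multiplied by $T^{-k}$. Both signals are $4d$-dependent and belong to $\mathcal P_0$. Their targets differ by at least $cT^{-k}$.

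At the times with variance $n^4$, replace $X_j$ by $U_j$. This changes each sample law by $O(1/n)$ in total variation. After the replacement, and given the marks, $d$-dependence makes each marked observation independent of all the others. Its two laws differ by at most

$$\int\big|E\{e^{iT\varepsilon_0}\gamma(x-\varepsilon_0)\}\big|\,dx=e^{-T^2/4}=n^{-2}.$$

The total variation distance between the hypotheses is thus $O(1/n)$, and the two-point bound completes the proof. ∎

## References

[1] Belomestny, D. and Goldenshluger, A. (2021). Density deconvolution under general assumptions on the distribution of measurement errors. *Ann. Statist.*, **49**, 615–649.

[2] Carroll, R. J. and Hall, P. (1988). Optimal rates of convergence for deconvolving a density. *J. Amer. Statist. Assoc.*, **83**, 1184–1186.

[3] Comte, F., Dedecker, J. and Taupin, M.-L. (2008). Adaptive density deconvolution with dependent inputs. *Math. Methods Statist.*, **17**, 87–112.

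[4] Delaigle, A. and Meister, A. (2008). Density estimation with heteroscedastic error. *Bernoulli*, **14**, 562–579.

[5] Ehrenpreis, L. (1960). Solution of some problems of division, IV. *Amer. J. Math.*, **82**, 522–588.

[6] Erdélyi, A. (1956). *Asymptotic expansions.* Dover, New York.

[7] Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.*, **19**, 1257–1272.

[8] Fan, J. and Masry, E. (1992). Multivariate regression estimation with errors-in-variables: asymptotic normality for mixing processes. *J. Multivariate Anal.*, **43**, 237–271.

[9] Fan, J. and Truong, Y. K. (1993). Nonparametric regression with errors in variables. *Ann. Statist.*, **21**, 1900–1925.

[10] Gassiat, E., Le Corff, S. and Lehéricy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.*, **50**, 303–323.

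[11] Hall, P. and Heyde, C. C. (1980). *Martingale limit theory and its application.* Academic Press, New York.

[12] Hörmander, L. (1983). *The analysis of linear partial differential operators I.* Springer, Berlin.

[13] Kulik, R. (2008). Nonparametric deconvolution problem for dependent sequences. *Electron. J. Statist.*, **2**, 722–740.

[14] Levin, B. Ja. (1964). *Distribution of zeros of entire functions.* Amer. Math. Soc., Providence.

[15] Masry, E. (1991). Multivariate probability density deconvolution for stationary random processes. *IEEE Trans. Inform. Theory*, **37**, 1105–1115.

[16] Meyn, S. P. and Tweedie, R. L. (1993). *Markov chains and stochastic stability.* Springer, London.

[17] Tong, H. (1990). *Non-linear time series: a dynamical system approach.* Oxford Univ. Press.

[18] Truong, Y. K. and Fan, J. (1990). Deconvolution problems in time series. Manuscript, Univ. of North Carolina, Chapel Hill.

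[19] Tsybakov, A. B. (2009). *Introduction to nonparametric estimation.* Springer, New York.
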